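# Linear mode connectivity of deep random tanh networks at width nearly linear in the depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how wide two independent random networks of depth $L$ must be so that, after a permutation of hidden neurons, the straight segment between their parameters has no loss barrier. The known sufficient widths for deep Gaussian networks grow like a tower of exponentials in $L$. For tanh networks with hidden weights of variance $1/n$ and inputs of fixed dimension $d$, we prove that a common width $n$ with
$$n\ge\varepsilon^{-2}L\log^3n,\qquad \log n\ge C_d\log^{4d}(3/\varepsilon)$$
gives a barrier of at most $\varepsilon$ with high probability, uniformly over all inputs. We also determine two thresholds. The hidden representations can be kept aligned along the segment if and only if $n/L\to\infty$. In that regime, permutations chosen layer by layer, as in activation matching, succeed if and only if $\log n/\log L\to\infty$. Looking one layer ahead thus lowers the required width from superpolynomial to nearly linear.

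## 1. Introduction

Averaging the parameters of two independent neural networks usually destroys what both of them compute. In experiments, much of this damage disappears if the hidden neurons of one network are first relabelled [1, 14]. For a risk $\mathcal R$ and parameters $\theta,\theta'$, the damage is measured by the barrier
$$\sup_{0\le t\le1}\Big(\mathcal R\big((1-t)\theta+t\theta'\big)-(1-t)\mathcal R(\theta)-t\mathcal R(\theta')\Big).$$
Networks with a small barrier are called linearly mode connected [9]. Entezari, Sedghi, Saukh and Neyshabur [7] conjectured that sufficiently wide networks found by stochastic gradient descent have this property modulo permutations. They proved a version for one hidden layer at initialization and observed that barriers grow with the depth.

This leaves open how much width a given depth requires, even at initialization. There are two obstacles. Estimates based on operator norms amplify a matching error exponentially in the depth. Moreover, the average of two imperfectly matched layers loses a little signal, and these losses accumulate. We overcome the first obstacle with a method that Dick, Feischl and Zehetgruber [6] developed for derivative bounds. We overcome the second by choosing permutations that return the lost signal.

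### 1.1. Related work

The closest result is due to Ferbach, Goujaud, Gidel and Dieuleveut [8]. They align the hidden representations of two deep Gaussian networks by optimal transport, one layer after another. Up to logarithms, their widths obey a recursion of the form $n_\ell\gtrsim(T_\ell/\varepsilon)^{n_{\ell-1}}$. They show that such rates are unavoidable for matching entire weight rows, and they improve them when the weights are approximately low-dimensional. Other theoretical work concerns two-layer teacher–student models [15] and neuron identifiability [4]; see [11] for a recent account. We know of no earlier bound for deep networks with i.i.d. weights that is polynomial in the depth.

On the algorithmic side, activation matching treats each layer without using later ones, whereas the weight matching of [1] uses both adjacent weight matrices. Jordan et al. [12] identified the loss of signal in averaged networks, called it variance collapse, and repaired it by rescaling neurons. We prove that some collapse is unavoidable for layer-by-layer methods at polynomial width, and that permutations alone can prevent it.

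Two ideas come from [6], which does not consider mode connectivity. The first is to separate the linear term of a Faà di Bruno expansion and control the rest by a majorant series. The second is to bound a Gaussian layer only on a finite net of directions determined by the preceding layers. Its gain on these directions is close to one, and crude exponential bounds affect only the size of the net. We also use the generating-function description of network kernels [5, 13], Gaussian conditioning as in [3], and the rounding argument of Beck and Fiala [2]. The role of $L/n$ in the fluctuations of a single network is well known [10].

### 1.2. Setting and main results

Fix $d\ge2$ and let $\sigma=\tanh$. For $x\in S^{d-1}$ and $L\ge2$, define
$$z_1(x)=W_1x,\qquad y_\ell=\sigma(z_\ell),\qquad z_{\ell+1}=W_{\ell+1}y_\ell,\qquad f(x)=\sqrt{L/n}\;a^{\mathsf T}y_L(x).$$
The entries of $W_1\in\mathbb R^{n\times d}$ and $a\in\mathbb R^n$ are standard normal. Those of $W_2,\dots,W_L\in\mathbb R^{n\times n}$ are $\mathcal N(0,1/n)$, and all entries are independent. We write $|v|=n^{-1/2}\|v\|_2$ for $v\in\mathbb R^n$.

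When $n\gg L$, the norm $|z_\ell|$ is of order $\ell^{-1/2}$, so the factor $\sqrt L$ keeps the output of order one. The network does not become constant or linear: we show in Section 4 that its normalized features at any fixed set of pairwise non-collinear inputs remain linearly independent.

Primes refer to an independent copy. Given permutation matrices $P_1,\dots,P_L$ and $P_0=I$, set
$$W^t_\ell=(1-t)W_\ell+tP_\ell W'_\ell P_{\ell-1}^{\mathsf T},\qquad a^t=(1-t)a+tP_La'.$$
Let $z^t_\ell,y^t_\ell,f^t$ belong to this network, so that $f^0=f$ and $f^1=f'$. Define
$$D(x,t)=\big|f^t(x)-(1-t)f(x)-tf'(x)\big|,\qquad \Delta(x,t)=\max_{\ell\le L}\sqrt\ell\,\big|z^t_\ell(x)-z_\ell(x)\big|.$$
For every data distribution and every loss that is convex and $1$-Lipschitz in the prediction, the barrier is at most $\sup D$. A point mass and a linear loss attain this bound.

**Theorem 1.** *There is a constant $C_d$ such that the following holds. If $\varepsilon\in(0,1)$,*
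$$n\ge\varepsilon^{-2}L\log^3n\qquad\text{and}\qquad\log n\ge C_d\log^{4d}(3/\varepsilon),$$
*then the permutations can be chosen, independently of $a$ and $a'$, so that with probability at least $1-1/n$*
$$\sup_{x\in S^{d-1}}\ \sup_{0\le t\le1}\big(D(x,t)+\Delta(x,t)\big)\le\varepsilon .$$

We call a choice of permutations *causal* if $P_\ell$ depends only on the first $\ell$ weight matrices of the two networks and on independent randomness. Activation matching and the construction of [8] are causal.

**Theorem 2.** *Let $n\to\infty$ and $L=L(n)\ge2$.*

*(a) Permutations with $\Delta(x,t)\to0$ in probability for every $(x,t)$ exist if and only if $n/L\to\infty$. In that case they can be chosen so that also $D(x,t)\to0$ in probability.*

*(b) Suppose that $n/L\to\infty$. Causal permutations with $D(x,t)\to0$ in probability for every $(x,t)$ exist if and only if $\log n/\log L\to\infty$.*

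### 1.3. Contributions

The argument consists of four steps.

1. A majorant series bounds all derivatives of the infinite-width kernel, uniformly in the depth. The hidden representations therefore lie close to a subspace of small dimension $k$.
2. A net argument shows that matching errors only add up during the first $m$ layers.
3. In each later layer we impose $2k^2$ linear conditions on the permutation. They cancel the loss of signal for all $t$ at once, and a few transpositions suffice to meet them.
4. Fluctuations of the norm and the decay of a Gram determinant give the two lower bounds.

Section 2 contains the first step, Section 3 the next two, and Section 4 the last. The appendix collects standard Gaussian estimates.

### 1.4. Notation

Constants $C,c>0$ and implied constants depend only on $d$, unless stated otherwise. For $u,v\in\mathbb R^n$ let $\langle u,v\rangle=u^{\mathsf T}v/n$ and $|v|_p^p=n^{-1}\sum_i|v_i|^p$. Products and powers of vectors are taken entrywise.

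For $U\in\mathbb R^{n\times k}$ put $U^*=U^{\mathsf T}/n$, $|U|=n^{-1/2}\|U\|_F$ and $|U|_{\rm op}=n^{-1/2}\|U\|_{2\to2}$. We call $U$ a *frame* if $U^*U=I$. The symbol $\|\cdot\|$ denotes the Euclidean norm on $\mathbb R^k$ and the operator norm of a square matrix. The first $\ell$ layers of both networks generate the $\sigma$-algebra $\mathcal F_\ell$.

An event is *negligible* if its probability is at most $n^C e^{-c\log^2n}$. A union of polynomially many such events is again negligible.

## 2. Derivative bounds for the infinite-width kernel

Let $K_1(x,\tilde x)=x\cdot\tilde x$ and $K_{\ell+1}(x,\tilde x)=\mathbb E\,\sigma(Z(x))\sigma(Z(\tilde x))$, where $Z$ is a centered Gaussian field with covariance $K_\ell$. Then $K_\ell(x,\tilde x)=q_\ell\psi_\ell(x\cdot\tilde x)$, where $q_1=1$ and $\psi_\ell(1)=1$.

By the Hermite expansion, $\psi_{\ell+1}=\varphi_\ell\circ\psi_\ell$, where $\varphi_\ell$ is a probability generating function with $\varphi_\ell(0)=0$ and
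$$\varphi_\ell^{(r)}(1)=q_\ell^r\,q_{\ell+1}^{-1}\,\mathbb E\big[\sigma^{(r)}(\sqrt{q_\ell}\,g)^2\big],\qquad g\sim\mathcal N(0,1).$$
Hence $\psi_\ell(s)=\sum_j\pi_{\ell,j}s^j$ is also a probability generating function.

We use the elementary inequalities
$$\frac{s^2}{1+s^2}\le\tanh^2s\le\frac{s^2}{1+2s^2/3}.\tag{1}$$
The inequalities of Jensen and Cauchy–Schwarz turn them into $2/3\le q_{\ell+1}^{-1}-q_\ell^{-1}\le3$. Thus $1/(3\ell)\le q_\ell\le3/(2\ell)$, $q_\ell\le1$ and $q_\ell/q_{\ell+1}\le4$.

**Lemma 3.** *For all $\ell,r\ge1$ we have $\sum_{j>r}\pi_{\ell,j}\le Ce^{-c\sqrt r}$.*

*Proof.* Since $|\tanh|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$, Cauchy's estimate gives $|\sigma^{(r)}|\le2^rr!$ on $\mathbb R$. From $|\sigma''(s)|\le2|s|$ we get $\varphi_\ell''(1)\le16q_\ell^2$. Also $\varphi_\ell'(1)-1\le\varphi_\ell''(1)$, because $j-1\le j(j-1)$. Therefore
$$\varphi_\ell^{(r)}(1)\le\mathbf 1_{r=1}+4^{r+1}(r!)^2q_\ell^2\qquad(r\ge1).$$

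Set $M_\ell=\sum_{j\ge1}\psi_\ell^{(j)}(1)\,\omega^j/(j!)^2$, where $\omega=\frac18\exp(-32\sum_\ell q_\ell^2)>0$. The Faà di Bruno formula reads
$$\frac{\psi_{\ell+1}^{(j)}(1)}{j!}=\sum_{r\ge1}\frac{\varphi_\ell^{(r)}(1)}{r!}\sum_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\ \prod_{i=1}^r\frac{\psi_\ell^{(j_i)}(1)}{j_i!}.$$
In each term $j!\ge r!\,j_1!\cdots j_r!$. As long as $M_\ell\le1/8$, it follows that
$$M_{\ell+1}\le M_\ell+4q_\ell^2\sum_{r\ge1}(4M_\ell)^r\le(1+32q_\ell^2)M_\ell .$$
Since $M_1=\omega$, we obtain $M_\ell\le1/8$ for every $\ell$.

For $j\le r/2$, Markov's inequality for the $j$th factorial moment now bounds the tail by $(2j^2/(\omega r))^j$. Take $j=\lfloor\sqrt{\omega r/(2e)}\rfloor$. ∎

## 3. High probability bounds for interpolated networks

The construction has one integer parameter $m$. Choose $r=\lceil C\log^2m\rceil$ so that the tail in Lemma 3 is at most $m^{-10}$. Let $\chi=(\chi_1,\dots,\chi_k)$ be an orthonormal basis of the polynomials of degree at most $r$ on $S^{d-1}$, with respect to the uniform probability measure. Then $\|\chi(x)\|^2=k$ and $d\le k\le C\log^{2d-2}m$. Put
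$$\Lambda=m\log n,\qquad\delta=\Lambda^{-10},\qquad\kappa=n^{-1/(10k)}.$$
Throughout this section we assume, for a sufficiently large constant $C_*$, that
$$m\ge C_*,\qquad L\le n,\qquad\log n\ge C_*k^2\log\Lambda.\tag{H}$$
In particular, $k\le m$, $\Lambda\le n^{1/C_*}$ and $n^{-1/20}\le\kappa\le\Lambda^{-C_*k/10}$.

We append independent layers to both networks whenever this is convenient. Outside a negligible event, $|W_1|_{\rm op}\le3$ and $\|W_\ell\|\le3$ for all layers used, and the same holds for the copy.

### 3.1. The first $m$ layers

For $\ell\le m$, let $P_\ell$ minimize $\sup_x|z_\ell(x)-Pz'_\ell(x)|$. Ties are always broken lexicographically. Let $Y_\ell\in\mathbb R^{n\times k}$ have columns $\int y_\ell\chi_j$.

**Lemma 4.** *Outside a negligible event, for all $\ell\le m$ and all $x,\tilde x,t$,*
$$\big|\langle y_\ell(x),y_\ell(\tilde x)\rangle-K_{\ell+1}(x,\tilde x)\big|\le n^{-1/4},\tag{2}$$
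$$|y_\ell(x)-Y_\ell\chi(x)|\le2m^{-5},\tag{3}$$
$$|z^t_\ell(x)-z_\ell(x)|\le2m^{-3}.\tag{4}$$

*Proof.* By the operator norm bounds, $(x,t)\mapsto z_\ell^t(x)$ is $C3^m$-Lipschitz for $\ell\le m$. Fix a net of $S^{d-1}\times[0,1]$ with mesh $3^{-m}/n$ and at most $e^{C\Lambda}$ points. Passing to the nearest net point costs $C/n$ in the estimates below. Failure probabilities of order $\exp(-n^{1/3}/2)$ can be summed over all pairs of net points.

Let $e_\ell$ be the supremum of the left side of (2), and let $e_0=0$. Given $\mathcal F_{\ell-1}$, the coordinates of $z_\ell$ are independent Gaussian fields whose covariance is within $e_{\ell-1}$ of $K_\ell$. Apply Hoeffding's inequality on the net. Compare the means by Gaussian interpolation, using $|\sigma'|\le1$ and $|\sigma''(s)\sigma(\tilde s)|\le2|s\tilde s|$. This gives
$$e_\ell\le(1+2q_\ell+2e_{\ell-1})e_{\ell-1}+2n^{-1/3}.$$
Hence $e_\ell\le Cm^5n^{-1/3}\le n^{-1/4}$, which is (2).

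The functional $h\mapsto h(x)-\sum_j\chi_j(x)\int h\chi_j$ is a signed measure of total variation at most $1+\sqrt k$. Applied to a Gaussian field with covariance $K_{\ell+1}$, it has variance at most $\sum_{j>r}\pi_{\ell+1,j}\le m^{-10}$. Indeed, $s^j$ is a convex combination of Gegenbauer polynomials of degree at most $j$, normalized to equal one at $s=1$. Together with (2), this proves (3). Both estimates also hold for the copy.

Write $Y_\ell=UR$, with a frame $U$ and $R=(Y_\ell^*Y_\ell)^{1/2}$, and likewise $Y'_\ell=U'R'$. We have $\|R\|\le1$, and (2) gives
$$\|R-R'\|\le\|R^2-R'^2\|^{1/2}\le\sqrt2\,n^{-1/8}.$$
The matrices $W_{\ell+1}U$ and $W'_{\ell+1}U'$ are independent and standard Gaussian. Lemma 10(b) matches them with error $\kappa$. By (3),
$$\sup_x|z_{\ell+1}^0(x)-z_{\ell+1}^1(x)|\le12m^{-5}+\sqrt k\,(\kappa+3n^{-1/8})\le m^{-4}.$$
For the first layer the same bound follows by padding $W_1,W_1'$ with independent columns.

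Finally,
$$z^t_{\ell+1}=(1-t)z^0_{\ell+1}+tz^1_{\ell+1}+(1-t)W^0_{\ell+1}(y^t_\ell-y^0_\ell)+tW^1_{\ell+1}(y^t_\ell-y^1_\ell).$$
The vectors $y^t_\ell-y^i_\ell$, $i\in\{0,1\}$, are $\mathcal F_\ell$-measurable and have norm at most $2$. Since $P_{\ell+1}$ preserves norms, Lemma 10(c) on the net yields
$$|W^i_{\ell+1}(y^t_\ell-y^i_\ell)|\le|y^t_\ell-y^i_\ell|+n^{-1/4}$$
for all $(x,t)$. Thus $\max_i|z^t_\ell-z^i_\ell|$ starts below $m^{-4}$ and increases by at most $2m^{-4}$ per layer. This proves (4). ∎

### 3.2. Permutations for the remaining layers

Choose an $\mathcal F_m$-measurable frame $V_m\in\mathbb R^{n\times k}$ whose range contains that of $Y_m$, and put $V'_m=P_m^{\mathsf T}V_m$. For $\ell\ge m$, define the next frame by the QR decomposition
$$X_{\ell+1}:=W_{\ell+1}V_\ell=V_{\ell+1}S_{\ell+1},$$
where $S_{\ell+1}$ is upper triangular with positive diagonal. Set $\Pi_\ell=I-V_\ell V_\ell^*$ and $B_\ell=W_{\ell+1}^{\mathsf T}V_{\ell+1}$. Define the primed objects in the same way.

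Given the past, $W_{\ell+1}\Pi_\ell$ is independent of $X_{\ell+1}$. Splitting it along the range of $V_{\ell+1}$, we may realize the weights as
$$W_{\ell+1}=V_{\ell+1}B_\ell^*+\Pi_{\ell+1}N_{\ell+1}\Pi_\ell,\qquad B_\ell=V_\ell S_{\ell+1}^{\mathsf T}+\Pi_\ell G_\ell .\tag{5}$$
Here the matrices $X_{\ell+1}$, $G_\ell$, $\sqrt n\,N_{\ell+1}$ for $\ell\ge m$, and their primed versions, are standard Gaussian, mutually independent, and independent of $\mathcal F_m$. Note that $B_\ell^*V_\ell=S_{\ell+1}$.

By Lemma 10, outside a negligible event, $\|S_{\ell+1}-I\|\le n^{-1/3}$ and $|B_\ell|_{\rm op}\le2$ for $m\le\ell\le L$. For $m<\ell\le L$, the rows of $V_\ell$ have norm at most $2\sqrt k\log n$, and
$$|V_\ell-X_\ell|\le\kappa,\qquad|B_\ell-X_\ell-G_\ell|\le\kappa.\tag{6}$$

Call $P$ *$\beta$-admissible* at layer $\ell>m$ if
$$|V_\ell-PV'_\ell|\le\delta,\qquad\|B_\ell^*(PV'_\ell-V_\ell)\|\le\beta,\qquad\|(PB'_\ell)^*(V_\ell-PV'_\ell)\|\le\beta.\tag{7}$$
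The last two conditions say that neither of the next weight matrices passes the mismatch on to its next frame. They can be met far more accurately than the first.

**Proposition 5.** *Outside a negligible event, the following holds at every layer $m<\ell\le L$.*

*(a) The minimizer of $|V_\ell-PV'_\ell|$ is $6\kappa$-admissible.*

*(b) There exists a $(4k^2/n)$-admissible permutation.*

*Proof.* We omit the index $\ell$. By Lemma 10(b) and (6), $\min_P|V-PV'|\le3\kappa$. This proves (a).

For (b), first relabel the copy by the minimizer of $|X-PX'|$. This permutation does not depend on $G$ or $G'$, so $X,G,G'$ remain independent standard Gaussian matrices. Now $V,V',B,B'$ are within $2\kappa$ of $X,X,X+G,X+G'$, respectively. The defect
$$E=\big(B^*(V'-V),\ B'^*(V-V')\big)\in\mathbb R^{2k^2}$$
has Euclidean norm at most $9\kappa$.

Group the rows into disjoint pairs $\{2i-1,2i\}$. For one pair, let $v,v',b,b'\in\mathbb R^k$ be the differences of its two rows in $V,V',B,B'$. Transposing these two neurons of the copy changes $E$ by $-T/n$, where
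$$T=(bv'^{\mathsf T},\ b'v^{\mathsf T}).$$
It changes $|V-V'|^2$ by $2v\cdot v'/n$. The effects of different pairs add.

There are $4k^2$ signed coordinate vectors in $\mathbb R^{2k^2}$. Say that a pair has type $(\pm e_ie_j^{\mathsf T},0)$ if $v,v',b,b'$ are within $1/(20k)$ of $e_j,e_j,\pm e_i,0$, respectively. Define the types $(0,\pm e_ie_j^{\mathsf T})$ by exchanging $b$ and $b'$. If a pair has a type, then $T$ is within $1/(5k)$ of it.

For each type, the row differences of $X,X,X+G,X+G'$ meet these conditions with half the tolerance with probability at least $(Ck)^{-Ck}\ge\sqrt\kappa$. By Hoeffding's inequality, at least $\sqrt\kappa\,n/4$ pairs do so, outside a negligible event. In at most $Ck^2\kappa^2n$ rows does one of the four approximations err by more than $1/(80k)$. We can therefore select $J=\lceil18k\kappa n\rceil$ pairs of each type.

For the selected pairs, consider the convex set
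$$\mathcal Z=\Big\{n^{-1}\sum_p\xi_pT_p:\ 0\le\xi_p\le1\Big\}.$$
Every unit vector $\theta\in\mathbb R^{2k^2}$ has a coordinate of modulus at least $1/(\sqrt2k)$. Pairs of the corresponding type satisfy $\theta\cdot T_p\ge1/(2k)$. The support function of $\mathcal Z$ is thus at least $J/(2kn)\ge9\kappa$ in every direction, so $E\in\mathcal Z$.

Choose a vertex of the polytope of coefficient vectors $\xi$ that represent $E$. At most $2k^2$ of its coordinates lie strictly between $0$ and $1$. Transpose exactly the pairs with $\xi_p=1$. Each $T_p$ has norm at most $2$, so the remaining defect is at most $4k^2/n$. The squared mismatch is at most $9\kappa^2+12k^2J/n\le\delta^2$. ∎

We use two rules for $\ell>m$. The *causal rule* takes the minimizer in (a) and has $\beta=6\kappa$. The *look-ahead rule* has $\beta=4k^2/n$ and takes the first $\beta$-admissible permutation, or the identity if there is none. From now on $V'_\ell,B'_\ell,\Pi'_\ell$ denote the relabelled objects. In particular, $V_m'=V_m$.

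### 3.3. Propagation along the frames

Fix $t$. For $\ell>m$, let $\mathcal H_\ell$ be generated by $\mathcal F_m$, the $X_i$ with $i\le\ell$, the $G_i$ and $N_i$ with $i<\ell$, and their primed versions. Then $P_\ell$ and $W^t_\ell$ are $\mathcal H_{\ell+1}$-measurable. No permutation depends on any $N_i$ or $N_i'$.

Let $j>m$, and let $(v_\ell)_{\ell\ge j-1}$ be any sequence of random vectors such that $v_\ell$ is $\mathcal H_{\ell+1}$-measurable. For $\ell\ge j$ define $u_\ell=W^t_\ell v_{\ell-1}$ and the $\mathcal H_\ell$-measurable quantities
$$\gamma_\ell=B_{\ell-1}^*v_{\ell-1},\qquad\gamma'_\ell=B_{\ell-1}'^*v_{\ell-1},\qquad\mu_\ell=(1-t)\gamma_\ell+t\gamma_\ell',$$
$$s_\ell=(1-t)|\Pi_{\ell-1}v_{\ell-1}|,\qquad s'_\ell=t|\Pi'_{\ell-1}v_{\ell-1}|,\qquad w_\ell=s_\ell^2+s_\ell'^2 .$$
By (5),
$$u_\ell=(1-t)V_\ell\gamma_\ell+tV'_\ell\gamma'_\ell+F_\ell,\qquad F_\ell=s_\ell\Pi_\ell g_\ell+s'_\ell\Pi'_\ell g'_\ell.\tag{8}$$
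Given $\mathcal H_\ell$ and $X_{\ell+1},X'_{\ell+1},G_\ell,G'_\ell$, the vectors $g_\ell,g'_\ell$ are independent and standard normal. Under this conditioning, $F_\ell$ is centered Gaussian with covariance at most $w_\ell I$. Hence, outside a negligible event,
$$|F_\ell|\le2\sqrt{w_\ell},\qquad\|B_\ell^*F_\ell\|+\|B_\ell'^*F_\ell\|\le\delta\sqrt{w_\ell}.\tag{9}$$

**Lemma 6.** *Let $H_\ell=u_\ell^3-3(\|\mu_\ell\|^2+w_\ell)u_\ell$. Outside a negligible event, for every $j\le\ell\le L$ with $\|\gamma_\ell\|,\|\gamma'_\ell\|\le4$ and $w_\ell\le1$, we have $|u_\ell|_{10}\le C$ and*
$$\|B_\ell^*H_\ell\|+\|B_\ell'^*H_\ell\|+|\langle\Pi_\ell u_\ell,H_\ell\rangle|+|\langle\Pi'_\ell u_\ell,H_\ell\rangle|\le\Lambda^{-2}.$$

*Proof.* We omit $\ell$. The matrix $\Xi=(X,G,g,g')$ is standard Gaussian. Put $\tilde u=X\mu+sg+s'g'$. Outside a negligible event, $\|V^*g\|$ and $\|V'^*g'\|$ are at most $n^{-1/3}$. By (6)–(8), $|u-\tilde u|\le C\delta$, and all entries of $u$ and $\tilde u$ are at most $C\Lambda$ in modulus. Lemma 10(a) gives $|\tilde u|_{10}\le C$, so $|u|_{10}\le C$.

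Define $\tilde H$ like $H$, with $\tilde u$ in place of $u$. Then $|H-\tilde H|\le C\Lambda^2\delta$. For centered jointly Gaussian variables $\zeta,\zeta'$ we have $\mathbb E[(\zeta^3-3\zeta\,\mathbb E\zeta^2)\zeta']=0$. Lemma 10(a) therefore yields
$$|\langle\tilde H,\Xi\theta\rangle|\le Cn^{-1/3}\|\theta\|\qquad\text{for all }\theta .$$
The vector $\Pi u=u-V(V^*u)$, and each $Be$ with $\|e\|=1$, is within $C\delta$ of some $\Xi\theta$ with $\|\theta\|\le C$. This bounds the unprimed terms by $C\Lambda^2\delta$.

For the primed terms, use the same argument in the original labelling of the copy. There $(X',G',P^{\mathsf T}g,P^{\mathsf T}g')$ is standard Gaussian. ∎

We measure the change from $u_\ell$ to $v_\ell$ by
$$\alpha_\ell=\|B_\ell^*(v_\ell-u_\ell)\|+\|B_\ell'^*(v_\ell-u_\ell)\|+\big(|\Pi_\ell v_\ell|^2-|\Pi_\ell u_\ell|^2\big)_++\big(|\Pi'_\ell v_\ell|^2-|\Pi'_\ell u_\ell|^2\big)_+ .$$
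The point of the next lemma is that the mismatch $\delta$ is not multiplied by $L$.

**Lemma 7.** *There is $c_0\in(0,1)$ with the following property. Let $\lambda\ge1$ and $0<\rho\le1$ satisfy*
$$\delta+k\sqrt{\lambda L/n}+L\beta\le c_0\rho .$$
*Outside a negligible event and an event of probability at most $6ke^{-\lambda}$, the following holds for all $j\le\ell\le L$. If*
$$\|\gamma_j\|,\|\gamma'_j\|\le2\qquad\text{and}\qquad w_j+\sum_{j\le i<\ell}\alpha_i\le c_0\rho^2,$$
*then*
$$\|\mu_\ell-\mu_j\|\le\rho,\qquad w_\ell\le\rho^2,\qquad\|\gamma_\ell\|,\|\gamma'_\ell\|\le4.\tag{10}$$

*Proof.* Write $S^t=(1-t)S+tS'$ and $B^t=(1-t)B+tB'$. Let $\zeta_i$ be $|F_i|^2$ minus its mean under the conditioning described after (8). The three sequences
$$(S^t_{i+1}-\mathbb ES_{i+1})\mu_i\,\mathbf 1_{\|\mu_i\|\le3},\qquad(B^t_i)^*F_i\,\mathbf 1_{w_i\le1,\ |B_i^t|_{\rm op}\le2},\qquad\rho^{-2}\zeta_i\,\mathbf 1_{w_i\le\rho^2}$$
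are martingale differences for $(\mathcal H_{i+1})$. Each of their $2k+1$ coordinates has conditional moment generating function at most $e^{Ch^2/n}$ for $|h|\le cn$. This follows from Lemma 10(d) for the first sequence and from the Gaussian law of $F_i$ for the others. By the exponential maximal inequality, all partial sums of all coordinates are at most $C\sqrt{\lambda L/n}$ in modulus, except with probability $6ke^{-\lambda}$.

We prove (10) by induction. It holds at $j$; assume that it holds for $j\le i<\ell$. By (7) and (8),
$$\gamma_{i+1}=S_{i+1}\mu_i+B_i^*F_i+O(\beta+\alpha_i),\qquad\gamma'_{i+1}=S'_{i+1}\mu_i+B_i'^*F_i+O(\beta+\alpha_i).$$
Since $\|\mu_i\|\le3$, (9) gives the last assertion of (10). Take the convex combination of the two identities and sum over $i$. Using $\|\mathbb ES_{i+1}-I\|\le Ck/n$, we get
$$\|\mu_\ell-\mu_j\|\le C\Big(\sqrt{k\lambda L/n}+kL/n+L\beta+\sum_{j\le i<\ell}\alpha_i\Big)\le\rho .$$

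Put $\tau=t(1-t)$. As $\Pi_iV_i'=\Pi_i(V_i'-V_i)$, we have $|\Pi_iu_i|\le|F_i|+4t\delta$. Likewise $|\Pi'_iu_i|\le|F_i|+4(1-t)\delta$. Hence
$$\big((1-t)^2|\Pi_iu_i|^2+t^2|\Pi'_iu_i|^2\big)^{1/2}\le\sqrt{1-2\tau}\,|F_i|+6\tau\delta\le(1-\tau)|F_i|+6\tau\delta.$$
Convexity of the square gives
$$w_{i+1}\le(1-\tau)(w_i+\zeta_i)+36\tau\delta^2+\alpha_i .$$
Iterate this inequality and use summation by parts for the terms $\zeta_i$. For small $c_0$ we obtain
$$w_\ell\le w_j+\sum_{j\le i<\ell}\alpha_i+36\delta^2+C\rho^2\sqrt{\lambda L/n}\le\rho^2.\qquad∎$$

For $\ell>m$ define
$$A(x)=\|V_m^*y_m(x)\|,\qquad\nu(x)=\frac{V_m^*y_m(x)}{A(x)},\qquad\bar A_\ell(x)=\big(A(x)^{-2}+2(\ell-m-1)\big)^{-1/2}.$$
These quantities do not depend on $t$. On the event of Lemma 4, we have $A^2\asymp1/m$ and $\bar A_\ell^2\asymp1/\ell$.

**Proposition 8.** *There is a constant $C_1$ with the following property. Let $\lambda\ge1$ and suppose that*
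$$\rho:=C_1\big(m^{-1/2}+k\sqrt{\lambda L/n}+L\beta\big)\le1/10 .$$
*For each $(x,t)$, outside a negligible event and an event of probability at most $6ke^{-\lambda}$,*
$$\big|z^t_\ell(x)-\bar A_\ell(x)V_\ell\nu(x)\big|\le C\rho/\sqrt\ell,\qquad|z^t_\ell(x)|_{10}\le C/\sqrt\ell\qquad(m<\ell\le L).$$

*Proof.* Starting from $A_{m+1}=A(x)$, define recursively
$$v_{\ell-1}=y^t_{\ell-1}(x)/A_\ell,\qquad p_\ell=\min\big\{A_\ell^2(\|\mu_\ell\|^2+w_\ell),\tfrac12\big\},\qquad A_{\ell+1}=(1-p_\ell)A_\ell .$$
This sequence has the required measurability, and $u_\ell=z^t_\ell(x)/A_\ell$. By Lemma 4, $|v_m-V_m\nu|\le Cm^{-2}$. Thus $\gamma_{m+1},\gamma'_{m+1},\mu_{m+1}$ are within $Cm^{-2}\le\rho$ of $\nu$, and $w_{m+1}\le Cm^{-4}$.

We apply Lemma 7 with $j=m+1$. Suppose that (10) holds up to some index $\ell$. For $i\le\ell$, the number $\|\mu_i\|^2+w_i$ equals $1+O(\rho)$ and lies in $[1/2,2]$. As $A_i^2\le C/m$,
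$$A_{i+1}^{-2}-A_i^{-2}=2(\|\mu_i\|^2+w_i)+O(1/m).$$
It follows that $A_i^2\asymp1/i$ and $A_i=\bar A_i(1+O(\rho))$.

The bound $|\sigma(s)-s+s^3/3|\le C|s|^5$ gives
$$v_i-u_i=-\frac{A_i^2}{3(1-p_i)}H_i+R_i,\qquad|R_i|\le CA_i^4|u_i|_{10}^5 .$$
By Lemma 6, $\alpha_i\le C(i^{-2}+\Lambda^{-2}i^{-1})$. Hence
$$w_{m+1}+\sum_{m<i\le\ell}\alpha_i\le C/m\le c_0\rho^2$$
if $C_1$ is large. So (10) also holds at $\ell+1$, and by induction up to $L$.

Now (7)–(10) give $|u_\ell-V_\ell\nu|\le C\rho$, and Lemma 6 gives $|u_\ell|_{10}\le C$. Multiplying by $A_\ell$ proves both claims. ∎

### 3.4. Uniformity in the input and along the segment

Let $\Sigma_\ell=\operatorname{diag}\sigma'(z^t_\ell(x))$ and $J_{i,\ell}=W^t_\ell\Sigma_{\ell-1}\cdots W^t_{i+1}\Sigma_i$, with $J_{i,i}=I$.

**Lemma 9.** *Under the assumptions of Proposition 8, fix $(x,t)$. Outside a negligible event and an event of probability at most $n^4e^{-\lambda}$, we have $\|J_{i,\ell}\|\le n^{C}$ for all $i\le\ell\le L$. The constant does not depend on $\lambda$.*

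*Proof.* Fix $i$ and a coordinate vector $\xi_i$, and put $\xi_\ell=J_{i,\ell}\xi_i$. For $i<\ell\le m$, the vector $\Sigma_{\ell-1}\xi_{\ell-1}$ is $\mathcal F_{\ell-1}$-measurable. Lemma 10(c) gives $|\xi_\ell|\le(1+n^{-1/3})|\xi_{\ell-1}|$. These layers contribute a total factor of at most $2$.

For $j>\max(i,m)$ with $\xi_{j-1}\neq0$, apply Lemma 7 with $\rho=1$ and
$$v_\ell=\sqrt{c_0/2}\;\Sigma_\ell\xi_\ell/|\xi_{j-1}| .$$
Then $\|\gamma_j\|,\|\gamma_j'\|\le2$ and $w_j\le c_0/2$. Also $v_\ell=\Sigma_\ell u_\ell$ for $\ell\ge j$. While (10) holds, Lemma 6 and Proposition 8 yield
$$|v_\ell-u_\ell|\le|z^t_\ell|_{10}^2\,|u_\ell|_{10}\le C/\ell,$$
and so $\alpha_\ell\le C/\ell$. Therefore (10) persists for $j\le\ell\le(1+c)j$, and $|\xi_\ell|\le C|\xi_{j-1}|$ on this block.

The remaining layers are covered by $O(\log n)$ such blocks. A union bound over the blocks, the starting layers and the coordinate vectors finishes the proof. ∎

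*Proof of Theorem 1.* Use the look-ahead rule with $m=\lceil C_2\varepsilon^{-2}\log n\rceil$, where $C_2$ is a large constant. For fixed $C_2$,
$$k^2\log\Lambda\le C\big(\log(3/\varepsilon)+\log\log n\big)^{4d-3}.$$
By increasing $C_d$, we can make $k^2\log\Lambda/\log n$ smaller than any prescribed constant. In particular, (H) holds.

Let $R=n^C$ be the bound in Lemma 9. Take a product net of $S^{d-1}\times[0,1]$ that contains the values $t=0,1$ and has mesh $\eta=n^{-4}R^{-2}$. It has polynomially many points. Choose $\lambda=C_3\log n$ so that Proposition 8 and Lemma 9 hold at all of them with probability at least $1-n^{-2}$. The constant $C_3$ does not depend on $C_2$. Since $L/n\le\varepsilon^2/\log^3n$,
$$\rho\sqrt{\log n}\le C\varepsilon\big(C_2^{-1/2}+k/\sqrt{\log n}\big).\tag{11}$$
This is an arbitrarily small multiple of $\varepsilon$, so the hypothesis $\rho\le1/10$ holds. By (4) and Proposition 8, applied at $t$ and at $0$, we have $\Delta\le C\rho$ on the net.

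Let $(\tilde x,\tilde t)$ be within $\eta$ of a net point $(x,t)$, and put $h_\ell=z_\ell^{\tilde t}(\tilde x)-z_\ell^t(x)$. Separating the linear term gives
$$h_{\ell+1}=W^t_{\ell+1}\Sigma_\ell h_\ell+r_{\ell+1},\qquad|r_{\ell+1}|\le3\sqrt n\,|h_\ell|^2+6\eta,\qquad|h_1|\le9\eta .$$
Thus $|h_\ell|\le LR\,(9\eta+3\sqrt n\max_{i<\ell}|h_i|^2)$. Induction gives $|h_\ell|\le10LR\eta\le n^{-2}$. Hence $\sup\Delta\le C\rho+C/n$.

The deviation of the output is
$$f^t-(1-t)f-tf'=\sqrt{L/n}\,\Big((1-t)\,a^{\mathsf T}(y_L^t-y_L^0)+t\,(P_La')^{\mathsf T}(y_L^t-y_L^1)\Big).\tag{12}$$
Given the hidden layers and the permutations, it is centered Gaussian with standard deviation at most $\Delta(x,t)+\Delta(x,1)$. So $D\le C\rho\sqrt{\log n}$ on the net, except with probability $n^{-2}$. Outside a negligible event $|a|,|a'|\le2$, and leaving the net then changes (12) by at most $C/n$. The theorem follows from (11). ∎

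## 4. Sharp thresholds

In this section we prove Theorem 2.

*Proof of sufficiency in (a) and (b).* Fix a large $m$, and fix $\lambda$ with $6ke^{-\lambda}\le1/m$. If $n/L\to\infty$, then (H) holds for large $n$ and $k\sqrt{\lambda L/n}\to0$. For the look-ahead rule, $L\beta=4k^2L/n\to0$. For the causal rule, $L\beta=6Ln^{-1/(10k)}\to0$ whenever $\log n/\log L\to\infty$.

In either case, Lemma 4 and Proposition 8 give
$$\limsup_{n\to\infty}\ \sup_{x,t}\ \mathbb P\big(\Delta(x,t)>Cm^{-1/2}\big)\le2/m .$$
Letting $m\to\infty$ slowly enough, we obtain $\Delta(x,t)\to0$ in probability. By (12), the same holds for $D(x,t)$. ∎

*Proof of necessity in (a).* Suppose that $L\ge\xi n$ along a subsequence, where $\xi>0$ may be decreased at will. Fix $x$, and suppose that $\Delta(x,1)\to0$ in probability. Put $\ell_1=\lfloor\xi n\rfloor$, $\ell_0=\lfloor\ell_1/2\rfloor$ and $Q_\ell=|z_\ell(x)|^2$.

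Apply Proposition 8 to the first $\ell_1$ layers with $t=0$, with $m$ and $\lambda$ large and fixed, and with $\xi$ small. We obtain an event $E$ of probability at least $1/2$ on which $Q_\ell\asymp1/\ell$ for $\ell_0\le\ell\le\ell_1$. Permutations preserve norms. Hence, on $E$, we have $Q'_\ell/Q_\ell\to1$ in probability, uniformly in this range.

Write $z_{\ell+1}(x)=|y_\ell(x)|\,g_{\ell+1}$ with independent standard normal vectors $g_\ell$. Lemma 10(a) and the expansion $\tanh^2s=s^2-\frac23s^4+O(s^6)$ show that on $E$, up to a negligible event,
$$\log Q_{\ell_1}-\log Q_{\ell_0}=\sum_{\ell_0<\ell\le\ell_1}\log|g_\ell|^2-(2+o(1))\sum_{\ell_0\le\ell<\ell_1}Q_\ell .$$
The last sum is bounded. Subtracting the same identity for the copy, we find that
$$\sum_{\ell_0<\ell\le\ell_1}\big(\log|g_\ell|^2-\log|g'_\ell|^2\big)$$
tends to zero in probability on $E$. By the central limit theorem, this sum converges in law to $\mathcal N(0,2\xi)$. This contradicts $\mathbb P(E)\ge1/2$. ∎

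*Proof of necessity in (b).* Suppose that $n\le L^b$ along a subsequence. Fix an integer $s>4b$ and pairwise non-collinear points $x_1,\dots,x_s\in S^{d-1}$. Constants may now depend on these points. We show that the last-layer features at these points stay linearly independent in the first network, but become dependent at the midpoint.

*The first network.* Let $\Gamma_\ell=(\psi_\ell(x_i\cdot x_j))_{i,j}$. The entrywise powers of $\Gamma_1$ are positive semidefinite and tend to $I$. Since tanh is not a polynomial, $\varphi_1$ has infinitely many positive coefficients. Hence $\Gamma_2\succeq cI$.

If a correlation matrix is $\succeq cI$, then so is each of its positive entrywise powers, by Schur's product theorem. Thus $\Gamma_\ell\succeq cI$ for all $\ell\ge2$. By Lemma 4, the Gram matrix of the $\nu(x_i)$ is $\Gamma_{m+1}+O(1/m)$.

Apply Proposition 8 with $t=0$ and large fixed $m$ and $\lambda$. It also gives $|y_L-z_L|\le CL^{-3/2}$. For large $n$ we conclude that
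$$\mathbb P\Big(\det\big(L\langle y_L(x_i),y_L(x_j)\rangle\big)_{i,j}\ge c\Big)\ge\tfrac12.\tag{13}$$

*The midpoint.* Consider any causal permutations, and include their independent randomness in $\mathcal F_\ell$. Convexity gives
$$\mathbb E\big[\,|W^{1/2}_{\ell+1}v|^2\ \big|\ \mathcal F_\ell\big]\le|v|^2\qquad\text{for every }\mathcal F_\ell\text{-measurable }v.\tag{14}$$
So $|y^{1/2}_\ell(x_i)|^2$ is a supermartingale. By (1) and Jensen's inequality, its mean is at most $3/(2\ell)$.

Let $T=\lfloor\sqrt L\rfloor$. By the maximal inequality, these supermartingales stay below $(\log L)/L$ for $L-T\le\ell\le L$, with probability tending to one. Each $z_{\ell+1}^{1/2}(x_i)$ is an average of two rearranged Gaussian vectors. Outside a negligible event, its entries are therefore at most $|y_\ell^{1/2}(x_i)|\log n$ in modulus. It follows that, with probability tending to one,
$$|y^{1/2}_\ell(x_i)-z^{1/2}_\ell(x_i)|\le L^{-5/4}\qquad(L-T<\ell\le L).\tag{15}$$

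Let $U_\ell\in\mathbb R^{n\times s}$ have columns $y_\ell^{1/2}(x_i)$. Set $\tilde U_{L-T}=U_{L-T}$ and $\tilde U_{\ell+1}=W^{1/2}_{\ell+1}\tilde U_\ell$. Each column of $U_L-\tilde U_L$ is the sum of the errors in (15), multiplied by the later weight matrices. Replace an error by zero if it violates (15). By (14), the resulting sum has expected norm at most $TL^{-5/4}$. Hence $\sqrt L\,|U_L-\tilde U_L|\to0$ in probability.

Put $h(U)=\det(U^*U)^{1/s}$, so that $h(U)\le|U|^2/s$. Factor $\tilde U_\ell$ into a frame and an $s\times s$ matrix. The two networks map this frame to matrices $\Xi,\Xi'$ that are independent and standard Gaussian given $\mathcal F_\ell$. By the parallelogram identity,
$$h(\tilde U_{\ell+1})=h(\tilde U_\ell)\,h\Big(\frac{\Xi+P_{\ell+1}\Xi'}2\Big)\le\frac{h(\tilde U_\ell)}s\Big(\frac{|\Xi|^2+|\Xi'|^2}2-\frac14\min_P|\Xi-P\Xi'|^2\Big).$$
A given row of $\Xi$ has a row of $\Xi'$ within distance $u$ with probability at most $Cnu^s$. Consequently $\mathbb E\min_P|\Xi-P\Xi'|^2\ge cn^{-2/s}$, and
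$$L\,\mathbb E\,h(\tilde U_L)\le C\exp(-cTn^{-2/s})\longrightarrow0 .$$
Since $L|U_L|^2$ is tight, $\det(L\,U_L^*U_L)\to0$ in probability.

*Conclusion.* At $t=1/2$, the expression (12) is conditionally Gaussian with variance at least $\frac L4|y_L^{1/2}-y_L|^2$. If $D(x_i,1/2)\to0$ in probability for every $i$, then $\sqrt L\,|y^{1/2}_L(x_i)-y_L(x_i)|\to0$ in probability. The determinant in (13) would then tend to zero in probability, a contradiction. ∎

The scope of these results is limited in three ways. They concern bias-free networks at initialization, so they do not decide the conjecture of [7] for trained networks. The input dimension is fixed, and the width in Theorem 1 is quasi-polynomial in $1/\varepsilon$. Finally, the necessity of $n/L\to\infty$ is proved for the hidden representations; we do not claim it for the outputs alone.

## Appendix A. Auxiliary results

**Lemma 10.** *Assume (H).*

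*(a) Let $\Xi$ be a standard Gaussian $n\times j$ matrix with $j\le3k$. Outside a negligible event, its entries are at most $\log n$ in modulus. Moreover, simultaneously for all $p\le10$ and all unit vectors $\theta_1,\dots,\theta_p$, the average entry of $(\Xi\theta_1)\cdots(\Xi\theta_p)$ is within $n^{-1/3}$ of the corresponding Gaussian moment.*

*(b) If $\Xi,\Xi'$ are independent standard Gaussian $n\times k$ matrices, then $\min_P|\Xi-P\Xi'|\le\kappa$ outside a negligible event.*

*(c) Let $W\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. For fixed $v$ and $u>0$, we have $\mathbb P(|Wv|>(1+u)|v|)\le e^{-nu^2/2}$. Also $\mathbb P(\|W\|>3)\le e^{-n/2}$.*

*(d) Let $\Xi=VS$ be the QR decomposition of a standard Gaussian $n\times k$ matrix, with $V^*V=I$. The entries of $S-\mathbb ES$ are independent and subgaussian with variance proxy $1/n$. Moreover, $\|\mathbb ES-I\|\le Ck/n$, and $\|S-I\|\le n^{-1/3}$ outside a negligible event.*

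*Proof.* For (a), truncate the entries at $\log n$ and apply Hoeffding's inequality to each monomial of degree at most $10$ in the entries of a row. Outside a negligible event, every empirical moment is accurate to within $n^{-2/5}$. Expanding a product of linear forms multiplies this error by at most $(3k)^5$.

For (b), divide $[-\log n,\log n]^k$ into $\lfloor n^{1/(4k)}\rfloor^k\le n^{1/4}$ equal cubes. Outside a negligible event, all rows lie in these cubes, and the two row counts of each cube differ by at most $2\sqrt n\log n$. Match rows within cubes as far as possible, and match the rest arbitrarily. Since $k\ge2$, the squared cost is at most $Ck\,n^{-1/(2k)}\log^3n\le\kappa^2$.

Part (c) follows from Gaussian concentration, together with $\mathbb E|Wv|\le|v|$ and $\mathbb E\|W\|\le2$.

Part (d) follows from Gaussian concentration and Bartlett's decomposition. The latter states that the entries of $\sqrt n\,S$ are independent, that those above the diagonal are standard normal, and that the $i$th diagonal entry is chi distributed with $n-i+1$ degrees of freedom. ∎
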